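# Randomly Projected Cross Polytopes in Proportional Dimension Have Almost Unique Centrally Symmetric Realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be the cross polytope in $\mathbf R^n$, let $A$ be a uniformly random orthoprojector onto $\mathbf R^d$, and suppose $d/n\to\delta\in(0,1)$. Donoho showed that the faces of $P=AC$, up to a dimension proportional to $d$, are simply those of $C$. These faces carry no information about $A$.

We show that the full face lattice determines $P$ almost exactly among centrally symmetric polytopes. With probability tending to one, every centrally symmetric polytope combinatorially equivalent to $P$ lies within Banach–Mazur distance $1+e^{-n(\Psi(\delta)-o(1))}$ of $P$. The exponent $\Psi(\delta)>0$ is explicit and best possible. It is the growth rate of the expected number of facets.

Two further sharp results follow in the same regime. The combinatorial type of a typical $P$ has probability $\exp\{-n^3(\delta(1-\delta)\Psi(\delta)+o(1))\}$. Its smallest centrally symmetric integer realization has coordinates of size $\exp\{n((1-\delta)\Psi(\delta)+o(1))\}$.

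## 1. Introduction

### 1.1. Combinatorial Type and Shape

How much does the list of faces of a polytope say about its shape? In the plane it says very little, since all polygons with the same number of sides are combinatorially equivalent. In higher dimensions there are projectively unique polytopes [3], and realization spaces can be arbitrarily complicated [20], even for simplicial neighborly polytopes [2]. Such examples are carefully engineered.

A random polytope seems an unlikely candidate for rigidity. It is simplicial, so every vertex can be moved a little in every direction. In high dimensions it is also highly neighborly, so its low-dimensional faces impose no visible geometry.

We show that high-dimensional random centrally symmetric polytopes are nevertheless nearly rigid, as long as the symmetry is kept. Throughout, *centrosymmetric* means $P=-P$.

### 1.2. Combinatorial Type and Optimization

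Let $A$ be a $d$ by $n$ matrix of rank $d$, with columns $a_i$ and row space $V$. Let $C$ be the $\ell^1$ ball in $\mathbf R^n$. The *type* $\mathcal T(V)$ is the set of sign vectors $s\in\{0,\pm1\}^n$ for which some $v\in V$ obeys
$$v_i=s_i\ \text{ if } s_i\ne0,\qquad |v_i|<1\ \text{ if } s_i=0 .$$
It is the labeled face lattice of $AC$: each $s$ lists the points $s_ia_i$ lying on a face.

A vector $x$ is the unique solution of $\min\|x'\|_1$ subject to $Ax'=Ax$ exactly when its sign vector lies in $\mathcal T(V)$ and the columns on its support are independent [12, Chapter 4]. So our question also asks how closely the successes of $\ell^1$ minimization determine the null space of $A$.

### 1.3. Analysis in High Dimensions

From now on $A$ is a uniformly random orthoprojector, $P=AC$, and
$$d/n\to\delta\in(0,1).$$
We write $o_P(1)$ for a quantity tending to zero in probability, and *whp* for "with probability tending to one."

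Following the viewpoint of Vershik and Sporyshev [22], Donoho [11] found $\rho_N(\delta)>0$ such that $P$ is whp centrally $\lfloor\rho d\rfloor$-neighborly for each $\rho<\rho_N(\delta)$. This means that any $\lfloor\rho d\rfloor$ of its $2n$ vertices, with no antipodal pair, span a face.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\xi>0$ be the unique solution of
$$\delta\,\xi\,(2\Phi(\xi)-1)=2(1-\delta)\varphi(\xi),\tag{1.1}$$
and put
$$\Psi=\Psi(\delta)=\delta\log(\sqrt{2\pi}\,\xi)+\log\frac{2\Phi(\xi)-1}{1-\delta}.\tag{1.2}$$
We will see that $\Psi>0$ and that the expected number of facets of $P$ is $e^{n\Psi+o(n)}$.

The Banach–Mazur distance $d_{BM}(P,P')$ is the least $\lambda$ such that some linear image of $P'$ lies between $P$ and $\lambda P$.

**Corollary 1.1.** *Let $P'$ range over all centrosymmetric polytopes combinatorially equivalent to $P$. Then*
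$$\sup_{P'}d_{BM}(P,P')=1+\exp\{-n(\Psi(\delta)+o_P(1))\}.$$

For $n=2d$ we have $\Psi\approx0.608$, and the error is about $3.37^{-d}$. Thus a random quotient of $\ell_1^n$ is determined almost isometrically by the combinatorics of its unit ball.

### 1.4. Cells in the Grassmann Manifold

Corollary 1.1 comes from a statement about subspaces. Let $\operatorname{dist}(V,V')$ be the operator norm of the difference of their orthogonal projections. The *cell* of $V$ is the set of all $d$-dimensional $V'$ with $\mathcal T(V')=\mathcal T(V)$.

Let $r(V)$ be the radius of the largest open ball about $V$ inside the cell. Let $R(V)$ be the radius of the smallest closed ball about $V$ containing the cell.

**Theorem 1.** *For uniformly random $V$ and $d/n\to\delta\in(0,1)$, both $r(V)$ and $R(V)$ equal*
$$\exp\{-n(\Psi(\delta)+o_P(1))\}.$$

The main content is the upper bound on $R(V)$. It covers every connected component of the cell, and it places no genericity or conditioning assumption on $V'$.

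In terms of optimization, suppose that a $d$ by $n$ matrix $A'$ recovers, by $\ell^1$ minimization, every vector that $A$ recovers. By Lemma 2.1(b) below, its row space lies in the cell of $V$. So whp every such $A'$ has its null space within $e^{-n(\Psi-o(1))}$ of that of $A$.

### 1.5. Counting Types and Integer Realizations

Knowing the size of a cell tells us how much information a face lattice holds.

**Theorem 2.** *Let $\operatorname{pr}(P)$ be the conditional probability, given $P$, that an independent copy of $P$ is combinatorially equivalent to it. Then*
$$\operatorname{pr}(P)=\exp\{-n^3(\delta(1-\delta)\Psi(\delta)+o_P(1))\}.$$
*Hence, for $\rho<\rho_N(\delta)$, there are at least $\exp\{n^3(\delta(1-\delta)\Psi(\delta)-o(1))\}$ combinatorial types of simplicial, centrally $\lfloor\rho d\rfloor$-neighborly $d$-polytopes with $2n$ vertices.*

There are only $\exp(O(n^3))$ types of polytopes with $2n$ vertices altogether [4], [15]. The lower bounds we know of, such as [4] and [21], have size $\exp(O(dn\log n))$. So in proportional dimension the upper bound has the right order in the exponent, already for centrally neighborly polytopes.

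**Theorem 3.** *Let $Q(P)$ be the least $Q$ such that some centrosymmetric polytope with vertices in $\{-Q,\dots,Q\}^d$ is combinatorially equivalent to $P$. Then*
$$Q(P)=\exp\{n((1-\delta)\Psi(\delta)+o_P(1))\}.$$

Our rigidity statements concern centrosymmetric realizations only. We do not know whether every realization of the type of $P$, symmetric or not, is close to a projective image of $P$.

### 1.6. Related Work

Expected face numbers of $P$ were studied in [9] and [11]. In the notation of [11], $\Psi(\delta)=\delta\log2+H(\delta)-\Psi_{\rm ext}(\delta)$. Random normed spaces of this kind go back to Gluskin [13]; see [16] for recent work on their metric geometry.

A qualitative rigidity theorem for limits of planar order types appears in [14]. When $n-d=1$, types are closely related to threshold functions, whose identification and enumeration were studied by Chow [10] and Zuev [23]. The cubic order of Theorem 2 also occurs for a different quantity, the VC dimension of polytopes with a given number of vertices [18]. We know of no earlier bound on the diameter of the realization space of a high-dimensional random polytope.

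Our proof borrows planting and the second moment method from random constraint satisfaction [1], [5]. It also uses the averaging argument of linearity testing [8] and the stability of Cauchy's functional equation [17].

## 2. Types and Tableaux

Put $m=n-d$ and $W=V^\perp$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Products of vectors, such as $sb$, are coordinatewise. Constants may depend on $\delta$, and $n$ is always large.

It helps to allow boxes in place of the cube. For $b\in(0,\infty)^n$ let $\mathcal T_b(V)=\mathcal T(\operatorname{diag}(b)^{-1}V)$. Call a type *simplicial* if none of its members has more than $d$ nonzero entries. For random $V$ this holds almost surely. The members with exactly $d$ nonzero entries are then the *facets*.

Given a sign vector $s$ with $d$ nonzero entries, we write $S$ for its support and $T$ for the complement. We also regard $s$ as a vector in $\mathbf R^S$. If $V=\{v:v_T=Mv_S\}$, we call $M$ the *tableau* of $V$ at $S$.

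**Lemma 2.1.** *Let $\mathcal T_b(V)$ be simplicial.*

*(a) A sign vector $s$ with $|S|=d$ is a facet if and only if $V$ has a tableau at $S$ and $|(M(sb))_l|<b_l$ for all $l\in T$.*

*(b) If every facet of $V$ satisfies this condition for $V'$, then $\mathcal T_b(V')=\mathcal T_b(V)$.*

*Proof.* Suppose $s$ is a facet and some nonzero vector of $V$ vanishes on $S$. Moving along that vector until one more coordinate reaches the boundary contradicts simpliciality. This gives (a).

In (b), each facet of $V$ labels a simplex facet of the polytope of $V'$. Every ridge of one of these facets lies in a second one. The facet–ridge graph of a polytope is connected, so there are no other facets. ∎

Given a tableau, define $J:\mathbf R^S\to V$ by $Jy=(y,My)$, and $H:\mathbf R^n\to\mathbf R^T$ by $Hv=Mv_S-v_T$. The rows of $H$ span $W$. The nonzero singular values of $H$ and $J$ lie between $1$ and $\|H\|=\|J\|=(1+\|M\|^2)^{1/2}$.

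If $\operatorname{dist}(V,V')\le\frac12$, then $V'=\{v+Bv:v\in V\}$ for a map $B:V\to W$, which we extend by zero on $W$. Its norm $\beta=\|B\|$ lies between $\operatorname{dist}(V,V')$ and twice that distance.

**Lemma 2.2.** *We have $\|HBJ\|\ge\beta$. If $\|H\|\beta\le\frac12$, then $V'$ has a tableau $M'$ at $S$, and*
$$\|M'-M\|\le2\|H\|^2\beta,\qquad\|M'-M+HBJ\|\le2\|H\|^3\beta^2 .$$

*Proof.* The first claim follows from the bounds on singular values. On $V'$ we have $H=HB$. A vector $v'\in V'$ vanishing on $S$ therefore obeys $|v'|=|HBv'|\le|v'|/2$, so $M'$ exists. Finally $M-M'=HJ'=HBJ'$ and $\|J'-J\|=\|M'-M\|$, which give both inequalities. ∎

## 3. The Outer Radius of a Cell

We now prove the upper bound in Theorem 1 from three lemmas, which are established in Sections 5 and 6.

The plan is as follows. Facets with the same support $S$ impose *linear* inequalities on the tableau at $S$. We find exceptional facets at which many signs can be reversed. One such facet confines the whole cell to a polynomially small ball. Inside that ball we can linearize, and exponentially many such facets then shrink the ball to its true size.

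### 3.1. Fat Facets

Fix the parameters
$$\kappa=\lceil\log^8n\rceil,\quad\sigma=\frac2{\sqrt\kappa},\quad\theta=\frac1{\log n},\quad\tau=n^{-100},\quad N=\Big\lceil\frac{4\sigma\sqrt{\log n}}\tau\Big\rceil,\quad L=10^4 .$$
Split $S$, in order, into seven nearly equal blocks $S_0,\dots,S_6$. For $F\subset S$ let $s^F$ be $s$ with the signs in $F$ reversed. Reversing $s_i$ changes $(Ms)_l$ by
$$x_{li}=-2M_{li}s_i .$$

**Definition 1.** A facet $s$ of $\mathcal T(V)$ is *fat* if the following hold.

- (F1) $\|Ms\|_\infty\le1-\theta$.
- (F2) $|M_{li}|\ge n^{-3}$ and $|x_{li}|\le3\sigma\sqrt{\log n}$ for all $l\in T$ and $i\in S$.
- (F3) For each $j\in T$ there is a set $F_j\subset S_0$, with $x_{ji}\in[\sigma,2\sigma]$ for all $i\in F_j$, such that
$$|(Ms^{F_j})_j-1|\le2\sigma,\qquad|(Ms^{F_j})_l|\le1-\theta/2\quad(l\ne j).$$

So at a fat facet any one coordinate can be steered to the boundary while the others stay inside. We fix a choice of the sets $F_j$ depending only on $V$ and $s$. Note that $2\le|F_j|\le2\sqrt\kappa$ and $\|H\|\le n$.

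**Definition 2.** A fat facet is *graduated* for $b$ if, for each $j\in T$, each $1\le a\le6$ and each integer $|t|\le8N$, a fraction at least $\tau/n$ of the $L$-element sets $U\subset S_a$ obey
$$\Big|\sum_{i\in U}x_{ji}b_i-t\tau\Big|\le\tau.\tag{3.1}$$

We take $b=\mathbf1+n^{-2}g$, where $g$ is a standard normal vector independent of $V$. Then $|b-\mathbf1|\le1/n$ whp. Fix $0<\varepsilon<\Psi/2$.

**Lemma 3.1.** *There are weights $z(s)\ge0$ on the facets of $\mathcal T(V)$, depending only on $V$, with the following property. Call $s$ light if $z(s)\le e^{-n(\Psi-\varepsilon)}$. Whp the total weight is at most $2$, and the facets which are light, fat and graduated for $b$ have total weight at least $\frac12$.*

### 3.2. Walls

A *wall* of a fat facet $s$ is a pair $w=(s^F,j)$ obtained in three steps.

1. Pick $j\in T$.
2. Pick one of the triples $(S_1,S_2,S_3)$, $(S_4,S_5,S_6)$ together with a *base set* $E$. This is either $F_j$, or $F_j\triangle\{i\}$ for some $i\in S$ outside the triple.
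3. Form $F$ by adding to $E$ an $L$-element subset of each block of the triple.

Let $\nu_s$ be the law of $w$ when each step is made uniformly at random. For a subspace $V'$ with tableau $M'$ at $S$, put
$$\ell_w(V')=(M'(s^Fb))_j-b_j,\qquad\ell_w=\ell_w(V).$$

**Lemma 3.2.** *Let $s$ be fat, let $|b-\mathbf1|\le1/n$, and let $\mathcal T_b(V')=\mathcal T_b(V)$ be simplicial.*

*(a) If $w$ is a wall of $s$ and $0<|\ell_w|\le\sigma/2$, then $\ell_w(V')$ has the same sign as $\ell_w$.*

*(b) If $s$ is graduated for $b$, then $\operatorname{dist}(V,V')\le4n^{-96}$.*

*(c) If $s$ is graduated for $b$, then every matrix $\Delta\in\mathbf R^{T\times S}$ obeys*
$$\|\Delta\|\le\frac{n^9}\tau\int|(\Delta(s^Fb))_j|\;1\{|\ell_w|\le4\tau\}\,d\nu_s(w).$$

Let $\nu=\sum z(s)\nu_s$, summed over the light fat facets. This measure does not depend on $b$. Put $\eta=e^{-n(\Psi-2\varepsilon)}$, and define three measures on walls:
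$$\mu^0=\frac{1\{|\ell_w|\le4\tau\}}{8\tau}\,\nu,\qquad\mu^\pm=\frac{1\{0<\pm\ell_w<\eta\}}\eta\,\nu .$$
The next lemma says that the exponentially close walls, on either side, are a fair sample of the polynomially close ones.

**Lemma 3.3.** *Fix $V$ with total weight at most $2$, and average over $b$. Each of $\mu^0,\mu^+,\mu^-$ has expected mass at most $n^2$. For any function $f$ of the wall which is bounded by $1$ and does not depend on $b$,*
$$E\Big(\int f\,d\mu^\pm-\int f\,d\mu^0\Big)^2=O(n^{15}\tau).$$

### 3.3. From Polynomial to Exponential Accuracy

For an $n$ by $n$ matrix $B$ and a wall $w=(s^F,j)$, set
$$u_w=(HBJ(s^Fb))_j=\sum_{p,q,i}\big(H_{jp}J_{qi}s^F_i\big)\,B_{pq}b_i .$$
The $n^3$ coefficients in parentheses, taken to be zero for $i\notin S$, are bounded by $1$ and do not depend on $B$ or $b$. Apply Lemma 3.3 to them and to their pairwise products. By Markov's inequality, whp the sum of all the squared discrepancies is at most $n^{22}\tau=n^{-78}$, and the three masses are at most $n^3$.

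The array $(B_{pq}b_i)$ has Euclidean norm at most $2n\beta$, where $\beta=\|B\|$. So whp, simultaneously for all $B$,
$$\Big|\int u\,d(\mu^\pm-\mu^0)\Big|\le2n^{-38}\beta,\qquad\Big|\int u^2\,d(\mu^+-\mu^0)\Big|\le4n^{-37}\beta^2.\tag{3.2}$$

Now let $\mathcal T_b(V')=\mathcal T_b(V)$. By Lemmas 3.1 and 3.2(b), $V'$ is the graph of a map $B$ with $\beta\le n^{-95}$. By Lemma 2.2,
$$|\ell_w(V')-\ell_w+u_w|\le n^4\beta^2,\qquad|u_w|\le n^3\beta .$$
Put $\zeta=\eta+n^4\beta^2$. Lemma 3.2(a) shows that $u_w\le\zeta$ on the support of $\mu^+$, and $u_w\ge-\zeta$ on the support of $\mu^-$. Hence, by (3.2),
$$\int|u|\,d\mu^+\le\int(2\zeta-u)\,d\mu^+\le3n^3\zeta+4n^{-38}\beta,$$
and then
$$\int u^2\,d\mu^0\le3n^6\zeta\beta+8n^{-35}\beta^2.\tag{3.3}$$

For a lower bound, apply Lemma 3.2(c) with $\Delta=HBJ$, and sum over the facets supplied by Lemma 3.1. Since $\|HBJ\|\ge\beta$, this gives $\int|u|\,d\mu^0\ge\beta/(16n^9)$. By Cauchy–Schwarz, $\int u^2d\mu^0\ge n^{-22}\beta^2$. Comparing with (3.3),
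$$n^{-22}\beta^2\le3n^6\eta\beta+3n^{10}\beta^3+8n^{-35}\beta^2 .$$
As $\beta\le n^{-95}$, we conclude that $\beta\le6n^{28}\eta$.

Multiplication by $\operatorname{diag}(b)^{-1}$ changes distances by a factor at most $2$. So $R(\operatorname{diag}(b)^{-1}V)\le12n^{28}\eta$ whp.

It remains to remove $b$. Realize $V$ as the row space of a Gaussian matrix. Rescaling its columns changes its law by relative entropy $O(d|b-\mathbf1|^2)=o(1)$. Hence the law of $\operatorname{diag}(b)^{-1}V$ is within $o(1)$ of uniform in total variation. Since $\varepsilon$ was arbitrary,
$$R(V)\le\exp\{-n(\Psi+o_P(1))\}.\tag{3.4}$$

## 4. Properties of the Exponent

### 4.1. The Law of a Tableau

Realize $V=\ker G$, with $G$ an $m$ by $n$ standard Gaussian matrix. Then $M=-G_T^{-1}G_S$. Put
$$D_T=\det(I+MM^\top)^{-1/2}=|\det G_T|\,/\det(GG^\top)^{1/2}.$$
Write $c_t(a,a')=\prod_{i=a}^{a'}E\chi_i^t$, where $\chi_i$ is a chi variable with $i$ degrees of freedom. The variable $\det(GG^\top)^{1/2}$ is independent of $V$, and its $t$th moment is $c_t(d+1,n)$.

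Fix $s$ with $|S|=d$, and let $v(s)=Js$. We use the weighted Rice formula [6, Chapter 6] for the linear equation $Gv=0$ in the unknown $v_T$. It gives
$$E[D_T^t\,f(v(s))]=\int f(v)\gamma_t(v)\,dv_T,$$
where
$$\gamma_t(v)=\frac{E\big[|\det G_T|^{t+1}\,\big|\,Gv=0\big]}{c_t(d+1,n)\,(2\pi|v|^2)^{m/2}}=\frac{c_{t+1}(1,m)}{c_t(d+1,n)}\cdot\frac{(d/|v|^2)^{(t+1)/2}}{(2\pi|v|^2)^{m/2}}.\tag{4.1}$$
By Stirling's formula, uniformly for $v$ in the cube,
$$\gamma_0(v)=e^{o(n)}\big(m/2\pi e|v|^2\big)^{m/2}.\tag{4.2}$$

**Lemma 4.1.** *Reweight the law of $V$ by $D_T^t$, where $t\ge0$ is an integer, and condition on $v(s)=v$. Then*
$$M=\tilde M+(v_T-\tilde Ms)s^\top/d,$$
*where, given a random matrix $\Sigma$, the columns of $\tilde M$ are independent $N(0,\Sigma)$. For each fixed $y$, the variable $y^\top\Sigma y$ is distributed as $(|y|^2+\langle y,v_T\rangle^2/d)/\chi^2_{t+2}$.*

*Proof.* Let $\Omega$ be an $m$ by $m$ Wishart matrix with $a$ degrees of freedom. Let $X$ have $k$ conditionally independent $N(0,\Omega^{-1})$ columns. Integrating out $\Omega$ shows that $X$ has density proportional to $\det(I+XX^\top)^{-(a+k)/2}$.

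With $a=m$ and $k=d$ this is the law of $M$. The reweighted density is therefore proportional to $\det(I+MM^\top)^{-(n+t)/2}$.

Let $M_1$ be the restriction of $M$ to $s^\perp$, and let $K=(I+v_Tv_T^\top/d)^{1/2}$. Then $I+MM^\top=K^2+M_1M_1^\top$. So, given $v$, the matrix $K^{-1}M_1$ has the law above with $k=d-1$ and $a=m+t+1$. Take $\Sigma=K\Omega^{-1}K$, and recall that $|y|^2/y^\top\Omega^{-1}y$ is $\chi^2_{a-m+1}$. ∎

### 4.2. A Density Bound for the Skeleton of the Cube

Let $\Lambda$ be $m$-dimensional Lebesgue measure on the union of the $m$-faces of $[-1,1]^n$. Put
$$h(t)=\Phi(t)+\varphi(t)/\xi .$$
Since $h'(t)=\varphi(t)(1-t/\xi)$, the function $h$ increases up to $\xi$ and then decreases to $1$. By (1.1),
$$h_*:=2h(\xi)-1=\frac{2\Phi(\xi)-1}{1-\delta},\qquad\text{so that}\qquad\Psi=\delta\log(\sqrt{2\pi}\xi)+\log h_* .$$

**Lemma 4.2.** *Every ball of radius $r$ in $\mathbf R^n$, wherever it is centered, has $\Lambda$-measure at most*
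$$(2\pi er^2/m)^{m/2}\,e^{n\Psi+o(n)} .$$
*If $\sqrt m/r\ge\xi'$ for a fixed $\xi'>\xi$, then $\Psi$ may be replaced by $\Psi-c$, where $c=c(\xi')>0$.*

*Proof.* Let $x$ be the center and $y=\sqrt m/r$. For each coordinate,
$$\int_{-1}^1y\,\varphi(y(u-x_i))\,du+\frac1\xi\sum_{u=\pm1}\varphi(y(u-x_i))=h(y(1-x_i))+h(y(1+x_i))-1\le h_* .$$
Multiply over $i$, and keep only the terms with exactly $m$ integrals. This gives
$$y^m\xi^{-d}(2\pi)^{-n/2}\int e^{-y^2|v-x|^2/2}\,d\Lambda(v)\le h_*^n .$$
The integrand is at least $e^{-m/2}$ on the ball, which proves the first claim.

One of the numbers $y(1\pm x_i)$ is at least $y$. So if $y\ge\xi'$, we may replace $h_*$ by $h(\xi)+h(\xi')-1<h_*$. ∎

The expected number of facets is $Ef_{d-1}(P)=\int\gamma_0\,d\Lambda$. Split the range of $|v|$ into shells of ratio $1+1/n$. Then (4.2) and Lemma 4.2 give
$$Ef_{d-1}(P)\le e^{n\Psi+o(n)}.\tag{4.3}$$
The reverse inequality follows from (5.1) below.

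Finally, $\Psi>0$. This is clear if $\sqrt{2\pi}\xi\ge1$, because $h_*>1$. Otherwise
$$\Psi\ge\log(\sqrt{2\pi}\xi h_*)\ge\log(2e^{-\xi^2/2})>0 .$$

## 5. Existence of Fat Facets

In this section we prove Lemma 3.1. We plant a facet which is likely to be fat, and show that planting barely changes the law of $V$.

### 5.1. Planting

Choose a point $v$ of the cube as follows. Its set $S$ and its signs $s=v_S$ are uniform. The other $m$ coordinates are independent, with density proportional to $e^{-\xi^2u^2/2}$ on $|u|\le1-\theta$.

By (1.1) and the law of large numbers, $\xi^2|v|^2/m\to1$ in probability. We condition on this ratio lying in an interval which shrinks to $1$ so slowly that the event has probability tending to one. Let $p$ be the density of $v$ with respect to $\Lambda$. On its support,
$$p(v)=e^{o(n)}\binom nd^{-1}2^{-d}\Big(\frac{\xi}{\sqrt{2\pi}(2\Phi(\xi)-1)}\Big)^me^{-m/2+d\xi^2/2}.$$
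Use (1.1) to eliminate $e^{\xi^2/2}$, and compare with (4.2). We obtain, uniformly on the support,
$$p(v)=e^{-n\Psi+o(n)}\gamma_0(v).\tag{5.1}$$

Define
$$z(s)=\frac{p(v(s))}{\gamma_\kappa(v(s))}\,D_T^\kappa,\qquad Z=\sum_sz(s).$$
Then $EZ=1$, and $z$ is the density of a *planted law* for the pair $(s,V)$. Under that law, $v(s)$ has density $p$, and the tableau is given by Lemma 4.1 with $t=\kappa$. The power of the determinant is what makes all entries of the tableau small.

**Lemma 5.1.** *Under the planted law, with $b$ independent, $s$ is whp fat and graduated for $b$.*

This is a Gaussian computation, given in the Appendix.

**Lemma 5.2.** *We have $E\sum_sz(s)^2\le e^{-n\Psi+o(n)}$ and $EZ^2\le1+o(1)$.*

These two lemmas imply Lemma 3.1. The first bound in Lemma 5.2 and Markov's inequality show that the planted facet is whp light. So the facets failing any of the three requirements have expected total weight $o(1)$. The second bound shows that $Z\to1$ in probability.

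### 5.2. The Pair Correlation

We begin the proof of Lemma 5.2. Put $\lambda_t(i)=E\chi_i^{2t}/(E\chi_i^t)^2\ge1$. The second derivative of $t\mapsto\log E\chi_i^t$ is $\frac14(\log\Gamma)''((i+t)/2)$. Hence, for $t\ge1$,
$$\log\lambda_t(i)=O(t^2/i),\qquad\log\lambda_t(i)=\frac{t^2}{2i}\,(1+O(t/i)).\tag{5.2}$$
The same estimate and (4.1) give $\gamma_{2\kappa}\gamma_0/\gamma_\kappa^2=e^{O(\kappa^2\log n)}$. By (5.1),
$$E\sum_sz(s)^2=\int p^2\,\gamma_{2\kappa}\gamma_\kappa^{-2}\,d\Lambda=e^{-n\Psi+o(n)} .$$
This proves the first bound. It also disposes of the terms $s'=\pm s$ in $EZ^2$.

For the remaining terms, let $v,v'$ be independent with density $p$. Put
$$q=\frac{\langle v,v'\rangle}{|v||v'|},\qquad j=|T\setminus T'|,\qquad k=\kappa+1 .$$
If $s'\ne\pm s$, then
$$|v'|\sqrt{1-q^2}=\min_t|v'-tv|\ge\theta.\tag{5.3}$$
When $S\ne S'$, use a coordinate in $S'\setminus S$ for $|t|\le1$, and one in $S\setminus S'$ for $|t|\ge1$. When $S=S'$, use one coordinate where the signs agree and one where they differ.

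Apply the Rice formula to the pair of equations $Gv=Gv'=0$. The remaining terms of $EZ^2$ sum to $E[\mathcal K;\,s'\ne\pm s]$, where
$$\mathcal K=\frac{(1-q^2)^{-m/2}}{\prod_{i=d+1}^n\lambda_\kappa(i)}\cdot\frac{E\big[|\det G_T\det G_{T'}|^k\,\big|\,Gv=Gv'=0\big]}{c_k(1,m)^2\,(d/|v|^2)^{k/2}(d/|v'|^2)^{k/2}} .$$

Let $\Pi$ be the orthogonal projection onto $\{v,v'\}^\perp$. We claim that the conditional expectation is at most
$$(\det\Pi_{TT}\,\det\Pi_{T'T'})^{k/2}\,c_k(1,m)^2\prod_{i=\max(j-1,1)}^m\lambda_k(i).\tag{5.4}$$

Conditionally $G=\tilde G\Pi$, with $\tilde G$ standard Gaussian. So $|\det G_T|$ is $(\det\Pi_{TT})^{1/2}$ times the absolute determinant of $\tilde G$ on the space $\Pi\mathbf R^T$.

Suppose $j\ge2$. That space contains a $(j-2)$-dimensional subspace of $\mathbf R^{T\setminus T'}\cap\{v,v'\}^\perp$, and this subspace is orthogonal to $\Pi\mathbf R^{T'}$. Treat it last in the Gram–Schmidt process. It contributes factors $\chi_1,\dots,\chi_{j-2}$, independent of everything else. Do the same for $T'$, and apply Cauchy–Schwarz to the two remaining volumes. This gives (5.4). For $j<2$ apply Cauchy–Schwarz directly.

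Next, $\det\Pi_{TT}$ is the Gram determinant of $(v_S,v'_S)$ divided by that of $(v,v')$. Also $\Pi$ is dominated by the projection onto $v^\perp$. Therefore
$$\det\Pi_{TT}\le\frac d{|v|^2}\min\Big\{1,\frac{|v'_S|^2}{|v'|^2(1-q^2)}\Big\},\tag{5.5}$$
and symmetrically for $T'$. In particular, we always have
$$\mathcal K\le e^{O(\kappa^2\log n)}(1-q^2)^{-m/2}.\tag{5.6}$$

Given $v$ and the multiset of absolute values of $v'$, the vector $v'$ is a uniformly random signed permutation. Consider the four quantities
$$j,\qquad|v'_S|^2,\qquad|v_{S'}|^2,\qquad\sum_iv_i^2v_i'^2 .$$
Their conditional means are $md/n$, $d|v'|^2/n$, $d|v|^2/n$ and $|v|^2|v'|^2/n$, all of order $n$. A transposition changes each quantity by at most $2$. By concentration for random permutations [19], each has relative error greater than $t$ with probability at most $2e^{-c_0t^2n}$.

Call the pair *typical* if all four relative errors are at most $n^{-1/3}$. For a typical pair, (5.2), (5.4) and (5.5) give
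$$\mathcal K\le(1+o(1))\Big(\frac nd\Big)^{k^2/2-\kappa^2/2-k}(1-q^2)^{-m/2-k}=(\sqrt\delta+o(1))\,(1-q^2)^{-m/2-k}.\tag{5.7}$$

### 5.3. Summing over Overlaps

Fix $0<t<1$ with $(1+t)^3(1-\delta)<1$. Fix $q_0>0$ so small that $2q_0^2<c_0t^2$, and that $-\log(1-q^2)\le(1+t)q^2$ for $|q|\le q_0$.

*Small overlaps.* Suppose $|q|\le q_0$. Given the absolute values of all coordinates, $q$ is a Rademacher sum. Its variance is $\varsigma^2=\sum v_i^2v_i'^2/(|v|^2|v'|^2)$.

By (5.6), the event $n\varsigma^2>1+t$ contributes at most $e^{o(n)+nq_0^2-c_0t^2n}=o(1)$.

Off that event, use the bound $Ee^{aq^2}\le(1-2a\varsigma^2)^{-1/2}$. It shows that $(1-q^2)^{-m/2-k}$, restricted to the part under consideration, is bounded in $L^{1+t}$. Atypical pairs have probability $O(e^{-c_0n^{1/3}})$, so by (5.6) and Hölder's inequality they contribute $o(1)$.

By the central limit theorem, $\sqrt n\,q$ is asymptotically standard normal. By (5.7) and uniform integrability, typical pairs contribute at most
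$$\sqrt\delta\int e^{(1-\delta)u^2/2}\varphi(u)\,du+o(1)=1+o(1).$$

*Large overlaps.* Suppose $|q|>q_0$. Fix $v$, and let $r=|v'|\sqrt{1-q^2}$ be the distance from $v'$ to the line $\mathbf Rv$. By (4.2), (5.1) and (5.6), the contribution is at most
$$e^{-n\Psi+o(n)}\int\big(m/2\pi er^2\big)^{m/2}\,d\Lambda(v').$$
By (5.3), we need only integrate over $\theta\le r\le(1+o(1))\sqrt{m(1-q_0^2)}/\xi$.

Split this range into polynomially many shells of ratio $1+1/n$. Cover each shell by polynomially many balls of radius $r(1+O(1/n))$ centered on the line. By the second part of Lemma 4.2, each ball contributes at most $e^{-cn+o(n)}$. This completes the proof of Lemma 5.2. ∎

## 6. Reading a Tableau from Its Walls

In this section we prove Lemmas 3.2 and 3.3. Since $\|b-\mathbf1\|_1\le n^{-1/2}$, replacing $\mathbf1$ by $b$ changes the quantities in (F1) and (F3) by $o(\sigma)$. In particular, a fat $s$ is also a facet of $\mathcal T_b(V)$. So any $V'$ as in Lemma 3.2 has a tableau $M'$ at $S$.

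### 6.1. Proof of Lemma 3.2(a)

Let $w=(s^F,j)$. The set $F$ differs from $F_j$ in at most $3L+1$ places. By (F2) and (F3), all coordinates $l\in T\setminus\{j\}$ are strictly inside the box at $s^F$. They stay inside after one more reversal.

If $\ell_w<0$, then $s^F$ is a facet for $V$, hence for $V'$. So $\ell_w(V')<0$.

If $\ell_w>0$, pick $i\in F\cap F_j$. Removing $i$ from $F$ lowers coordinate $j$ by more than $\sigma/2$, so $s^{F\setminus\{i\}}$ is a facet. Consider the edge from $s^{F\setminus\{i\}}b$ to $s^Fb$ in $\mathbf R^S$. At an interior point of this edge, coordinate $j$ equals $b_j$ and the other coordinates in $T$ are strictly inside.

This sign pattern belongs to the type, so it also occurs for $V'$. The affine function $y\mapsto(M'y)_j-b_j$ is therefore negative at the first endpoint and zero at an interior point. Hence it is positive at the second endpoint. ∎

### 6.2. Rulers

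Let $s$ be graduated for $b$, and fix $j\in T$. For $F\subset S$ write $X(F)=(M(s^Fb))_j-b_j$. Adding an element $i$ to $F$ increases $X$ by $x_{ji}b_i$.

A *ruler* is a choice of one set $U_a(t)\subset S_a$ obeying (3.1), for each $1\le a\le6$ and $|t|\le8N$.

Every base set $E$ has $|X(E)|\le N\tau$. Let $k(E)$ be an integer nearest to $X(E)/\tau$. For the first triple and $|t_1|,|t_2|\le3N$, put
$$F(E;t_1,t_2)=E\cup U_1(t_1)\cup U_2(t_2)\cup U_3(-t_1-t_2-k(E)),$$
and likewise for the second triple. All these sets have $|X|\le4\tau$.

**Lemma 6.1.** *Let $y\in\mathbf R^S$ and $Y(F)=\langle y,s^Fb\rangle$. Suppose that, for both triples and every base set $E$, the average of $|Y(F(E;t_1,t_2))|$ over $|t_1|,|t_2|\le3N$ is at most $\omega$. Then $\|y\|_\infty\le n^2\omega$.*

*Proof.* Work first with the first triple, and put $k_0=k(F_j)$. Let $g_a(t)$ be the change in $Y$ caused by adding $U_a(t)$. For $|k|\le4N$ define
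$$\Gamma(k)=\underset{|t_1|,|t_2|\le N}{\operatorname{ave}}\big[g_3(-t_1-t_2-k_0)-g_3(-t_1-t_2-k_0-k)\big].$$
An average of $|Y|$ over a subsquare of side $2N+1$ is at most $9\omega$. Comparing the base sets $E$ and $F_j$ therefore gives
$$Y(E)-Y(F_j)=\Gamma(k(E)-k_0)+O(\omega).\tag{6.1}$$

Now take the mixed second difference of $Y(F(F_j;t_1,t_2))$, with steps $k$ in $t_1$ and $k'$ in $t_2$. The functions $g_1$ and $g_2$ cancel. After averaging,
$$|\Gamma(k+k')-\Gamma(k)-\Gamma(k')|\le36\omega,\qquad|k|,|k'|\le2N.\tag{6.2}$$

Choose $\lambda$ so that $\Gamma_0(k)=\Gamma(k)-\lambda k\tau$ vanishes at $2N$. For $0\le k\le2N$, (6.2) shows that $2\Gamma_0(k)$ is within $72\omega$ of $\Gamma_0(k'')$, where $k''\in[0,2N]$ is either $2k$ or $2k-2N$. Taking maxima gives $|\Gamma_0|\le72\omega$ on $[0,2N]$. By (6.2) again, $|\Gamma_0|\le108\omega$ on $[-2N,0]$.

Apply (6.1) with $E=F_j\triangle\{i\}$. For every $i$ outside the first triple we get
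$$y_i=\lambda M_{ji}+O(\omega+\tau|\lambda|).$$
The second triple gives the same statement, with a slope $\lambda'$, for every $i$ outside that triple.

By symmetry assume $|\lambda'|\le|\lambda|$, and put $\omega'=\omega+\tau|\lambda|$. An index in $F_j$ is covered by both statements, so $|\lambda-\lambda'|=O(\omega'/\sigma)$. With (F2) this yields
$$y_i=\lambda M_{ji}+O(\omega'\sqrt{\log n})\qquad\text{for all }i\in S.\tag{6.3}$$

Finally, pick $F$ with $|Y(F)|\le\omega$ and $|X(F)|\le4\tau$. By (6.3),
$$Y(F)=\lambda(X(F)+b_j)+O(n\omega'\sqrt{\log n}).$$
Hence $|\lambda|=O(n\omega\sqrt{\log n})$, and (6.3) finishes the proof. ∎

### 6.3. Proof of Lemma 3.2(b) and (c)

For (b), fix a ruler, and let $y$ be row $j$ of $M'-M$. Then $X'=X+Y$ is the analog of $X$ for $V'$. Let $g'_3(t)$ be the change in $X'$ caused by adding $U_3(t)$.

Fix $E,t_1,t_2$ and put $t_3=-t_1-t_2-k(E)$. Replace $t_1$ by $t_1-6$. Then $X$ is negative with third index $t_3$, and positive with third index $t_3+12$. By (a) the same holds for $X'$, so $g'_3(t_3)<g'_3(t_3+12)$. Similarly $g'_3(t_3-12)<g'_3(t_3)$.

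With the original $t_1$, part (a) shows that $X'$ is negative at $t_3-12$ and positive at $t_3+12$. Therefore
$$|X'(F(E;t_1,t_2))|\le g'_3(t_3+12)-g'_3(t_3-12).$$
The sum of the right side over $t_1$ telescopes. It is at most $48\max|g'_3|=O(1+\|y\|_\infty)$. The second triple is treated in the same way.

So Lemma 6.1 applies with $\omega=2n\tau(1+\|y\|_\infty)$, and gives $\|y\|_\infty\le4n^3\tau$. As this holds for every row,
$$\operatorname{dist}(V,V')\le\|M'-M\|\le4n^{-96}.$$

For (c), let $y$ be row $j$ of $\Delta$. Choose each $U_a(t)$ independently and uniformly among the sets obeying (3.1). Its law has density at most $n/\tau$ with respect to a uniform $L$-element subset of $S_a$. A given set obeys (3.1) for at most three values of $t$.

Let $\omega$ be the sum of the at most $2n$ averages appearing in Lemma 6.1. Then
$$E\omega\le\frac{2n\cdot9\,(n/\tau)^3}{(6N+1)^2}\int|Y(F)|\,1\{|\ell_w|\le4\tau\}\,d\nu_s(w\mid j).$$
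The prefactor is at most $n^5/\tau$. Now combine $\|y\|_\infty\le n^2E\omega$, $\nu_s(\cdot\mid j)\le n\nu_s$ and $\|\Delta\|\le n\max|\Delta_{ji}|$. ∎

### 6.4. Proof of Lemma 3.3

For $w=(s^F,j)$, let $\hat s_w$ be $s^F$ with an extra entry $+1$ at $j$. Let $c_w$ be the coordinatewise product of $\hat s_w$ and row $j$ of $H$. Then $\ell_w=\langle c_w,b\rangle$ is Gaussian. Since $|c_w|\ge1$, its density is at most $n^2/2$. This gives the bound on the masses.

The difference in the lemma equals $\int f\,\psi(\ell_w)\,d\nu$. Here $\psi$ is supported in $[-4\tau,4\tau]$, and
$$\int\psi=0,\qquad\int|\psi|\le2,\qquad\int\psi^2=O(1/\eta).$$
We bound $E\psi(\ell_w)\psi(\ell_{w'})$ in two cases.

*Case 1: $\hat s_{w'}\ne\pm\hat s_w$.* Each of $c_w,c_{w'}$ has $d+1$ nonzero entries, all of modulus at least $n^{-3}$.

If their supports differ, each has a coordinate where the other vanishes. If their supports agree, the two rows of $H$ are proportional, because $W\cap\mathbf R^{S\cup\{j\}}$ is a line. Then $c_w$ and $c_{w'}$ agree in sign at one coordinate and disagree at another.

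Either way $|ac_w+a'c_{w'}|\ge n^{-3}\max(|a|,|a'|)$ for all real $a,a'$. So the covariance of $(\ell_w,\ell_{w'})$ has least eigenvalue at least $n^{-10}/2$, and the joint density has gradient $O(n^{15})$. Since $\int\psi=0$, we get $E\psi(\ell_w)\psi(\ell_{w'})=O(n^{15}\tau)$.

*Case 2: $\hat s_{w'}=\pm\hat s_w$.* By Cauchy–Schwarz the expectation is $O(n^2/\eta)$. For fixed $w$, the wall $w'$ must come from a facet within Hamming distance $O(\sqrt\kappa)$ of $\pm\hat s_w$. There are $e^{o(n)}$ such facets, and only light ones enter $\nu$. This case contributes at most
$$e^{o(n)}e^{-n(\Psi-\varepsilon)}/\eta=e^{-\varepsilon n+o(n)}.\qquad∎$$

## 7. The Inner Radius and the Remaining Results

### 7.1. Completion of the Proof of Theorem 1

Let $\beta=e^{-n(\Psi+\varepsilon)}$. Call a facet *safe* if
$$1-\|Ms\|_\infty>2\sqrt n\,\|H\|^2\beta .$$
If all facets are safe, then $r(V)\ge\beta/2$ by Lemmas 2.2 and 2.1(b).

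Condition on a given $s$ being a facet, and fix $0<a<1$. By (4.1), the density of $v_T$ decreases in each $|v_l|$. So $\operatorname{Prob}\{1-\|v_T\|_\infty<t\}\le nt$, and hence $E(1-\|v_T\|_\infty)^{-a}=O_a(n)$.

The variable $1/\chi_2^2$ has a finite $a$th moment. So Lemma 4.1 with $t=0$ gives $E[\|H\|^{2a}\mid v]=O_a(n^2)$.

By Markov's inequality and (4.3), the expected number of unsafe facets is at most $e^{n\Psi+o(n)}\beta^a$. This tends to zero when $a$ is close enough to $1$. Together with (3.4) and $r(V)\le R(V)$, this proves Theorem 1. ∎

### 7.2. Proof of Theorem 2

Whp $P$ has $2n$ vertices and is centrally 2-neighborly [11]. Each vertex then has exactly one nonneighbor, its antipode. So any combinatorial isomorphism from $P$ to a centrosymmetric $P'$ respects antipodes. After labeling its vertices accordingly, $P'=A'C$, where the row space of $A'$ lies in the cell of $V$.

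The subspaces giving polytopes equivalent to $P$ therefore form at most $2^nn!$ congruent copies of that cell.

In the chart $B$, the uniform measure has density $e^{O(n^2\log n)}\det(I+BB^\top)^{-n/2}$. So a ball of radius $r\le\frac12$ has measure
$$r^{dm}e^{O(n^2\log n)}.\tag{7.1}$$
Theorem 1 now gives the formula for $\operatorname{pr}(P)$. The count follows because $P$ is whp simplicial and centrally $\lfloor\rho d\rfloor$-neighborly. ∎

### 7.3. Proof of Corollary 1.1

Let $P'=A'C$ be as above. After a linear map we may take $A'=A+AB^\top$, so corresponding vertices differ by at most $\|B\|\le2R(V)$. Since $P$ contains the Euclidean ball of radius $n^{-1/2}$, we get $d_{BM}(P,P')\le1+O(\sqrt n\,R(V))$.

For the lower bound, note that whp $|a_i|^2\ge\delta/2$ and $|\langle a_i,a_l\rangle|\le\delta/4$ for all $i\ne l$. Suppose that $P\subset P'\subset(1+t)P$, where $P'$ is centrosymmetric with $2n$ vertices and $t=e^{-n(\Psi+\varepsilon)}$.

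For each $i$, some vertex $(1+t)Ax$ of $P'$, with $\|x\|_1\le1$, has inner product at least $|a_i|^2$ with $a_i$. This forces $x_i\ge1-2t$, so the vertex is within $O(t)$ of $a_i$. These vertices and their antipodes account for all vertices of $P'$. Hence the row space of $A'$ is within $O(\sqrt n\,t)$ of a signed permutation of $V$.

By (7.1) and Theorem 1, whp these $2^nn!$ balls cannot cover the ball of radius $r(V)$. So some equivalent $P'$ has $d_{BM}(P,P')>1+t$. ∎

### 7.4. Proof of Theorem 3

At most $(2Q+1)^{dn}$ types have a centrosymmetric realization with integer coordinates bounded by $Q$. By Theorem 2, whp the type of $P$ is not among them if $\log Q\le m(\Psi-\varepsilon)$. This is the lower bound.

For the upper bound put $a=e^{m(\Psi+\varepsilon)}$ and $a'=e^{-d(\Psi+\varepsilon)}$, so that $a^da'^m=1$. Let $\mathcal E$ be the ellipsoid with semiaxes $a$ along $V$ and $a'$ along $W$.

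We claim that whp $n^{-1}\mathcal E^\circ$ contains no nonzero integer point. Such a point has norm at most $1/(na')$, and its projection on $V$ has norm at most $1/(na)$.

For $u\ge1$ there are at most $(5u)^n$ integer points with norm in $[u,2u)$. By the beta distribution, each has so short a projection with probability at most $2^n(nau)^{-d}$. Each of the $O(n)$ relevant dyadic shells thus contributes at most $(10/n)^n$. This proves the claim.

By Banaszczyk's transference theorem [7], the covering radius of an $n$-dimensional lattice times the first minimum of its dual is at most $n/2$. So every translate of $n^2\mathcal E$ contains an integer point.

Let $y_1,\dots,y_d$ be an orthonormal basis of $V$, and pick an integer point in each set $n^3ay_k+n^2\mathcal E$. Take these points as the rows of $A'$. Its entries are at most $2n^3a$. Its row space is within $a'/a=e^{-n(\Psi+\varepsilon)}$ of $V$, and so whp lies in the cell of $V$ by Theorem 1. ∎

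## Appendix

### Proof of Lemma 5.1

Property (F1) holds by construction. For the rest we use Lemma 4.1 with $t=\kappa$.

Take $y=e_j$ and $y=e_j\pm e_l$, and apply chi-square concentration. Whp, for all $j\ne l$,
$$\kappa\Sigma_{jj}=1+O\big(\sqrt{\log n/\kappa}\big),\qquad\kappa\Sigma_{jl}=O\big(\sqrt{\log n/\kappa}\big).$$
Condition on $v$, on such a $\Sigma$, and on $b$ with $|b-\mathbf1|\le1/n$.

We can write $x_{ji}=u_{ji}+c_j$, where $u_{ji}=-2\tilde M_{ji}s_i$ and $c_j=-2(v_j-(\tilde Ms)_j)/d$. Within a row, the $u_{ji}$ are independent centered Gaussians with standard deviation $(1+o(1))\sigma$. Whp all $|c_j|\le n^{-1/3}$.

*Property (F2).* Both bounds follow from a union bound over the $dm$ entries. We use the Gaussian tail for the upper bound, and the density bound $O(\sqrt\kappa)$ for the lower bound.

*Property (F3).* Whp every row has order $n$ indices $i\in S_0$ with $x_{ji}\in[\sigma,2\sigma]$. Add these to $F_j$, in order, until their sum first reaches $1-v_j$. This takes $O(1/\sigma)$ steps and uses only row $j$.

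Given that row, $\sum_{i\in F_j}u_{li}$ is Gaussian with mean $O(\sqrt{\log n/\kappa})$ and variance $O(\sigma)$. So whp, for all $l\ne j$,
$$\sum_{i\in F_j}x_{li}=O\big(\sqrt{\sigma\log n}\big)=o(\theta).$$

*Graduation.* Fix $j$, $a$, $t$ and a deterministic number $c$ with $|c|\le n^{-1/3}$. Say that $U$ *hits* if
$$\Big|\sum_{i\in U}(u_{ji}+c)b_i-t\tau\Big|\le\tau/2 .$$
Since $|t\tau|\le33\sigma\sqrt{\log n}$ and $L=10^4$, each $U$ hits with probability at least $\tau n^{-1/10}$.

Disjoint sets hit independently. Two distinct sets both hit with probability $O(\tau^2/\sigma^2)$, because each has a summand the other lacks.

Choose $\lceil\log^2n\rceil$ disjoint parts of $S_a$, each of size $n'=\lceil n/\log^3n\rceil$. In one part, the fraction of $L$-element sets which hit has variance at most
$$O\Big(\frac{\tau^2}{\sigma^2n'}\Big)+\binom{n'}L^{-1}=o(\tau^2n^{-1/5}).$$
So this fraction is at least $\tau n^{-1/10}/2$ with probability at least $\frac12$.

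The parts are independent, so one of them succeeds except with probability at most $2^{-\log^2n}$. That part contains a fraction at least $(\log n)^{-4L}$ of all $L$-element subsets of $S_a$. Hence a fraction at least $\tau/n$ of all those subsets hit.

Finally, take a union bound over $j$, $a$, $t$ and $c\in\tau^2\mathbf Z$. There are polynomially many choices. Rounding $c_j$ toward zero to this grid changes each sum by less than $\tau/2$, which gives (3.1). ∎
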